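# Short Proofs for Primal-Dual Guided Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual guided decoding steers a masked diffusion model towards a linear target by tilting its logits with an adaptive multiplier. Tomasi et al. (2026) state two guarantees for it: a regret bound and a bound on constraint violation. We prove the regret bound in a few lines, from Gibbs' inequality and $2y\le e^y$. Our result is stronger: it holds on every run, needs no stochastic model of the logits, and has no additive noise term. The violation bound is false as stated, and we give a counterexample for every sequence length and every unmasking schedule chosen in advance. One induction proves the claimed rate plus the target share of a single unmasking step, and this extra term is necessary up to a factor of four.

## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024) build a sequence by filling in a few positions at a time. Tomasi, Moor, Wang and Lalmas (2026), henceforth TMWL, impose a global linear constraint on this process. Their decoder favours high-scoring tokens, with a strength that grows exponentially in the current deficit.

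However, the analysis is much heavier than the algorithm. Its longest part, the regret bound, models the logits as a Gaussian process. It bounds the optimal reward by concentration and a union bound over all deterministic allocations. It bounds the algorithm's reward by a second concentration argument, and then joins the two estimates by duality.

We instead **compare the two rewards at the same logits, one position at a time**. The logits cancel, so there is nothing to concentrate. This proves the regret bound in full, with the same leading term and without its noise term.

We also revisit the violation bound. It cannot be proved in its original form, because tokens revealed together are all drawn before the multiplier can react to them. We prove a corrected bound that charges for one such batch, and we identify three regimes in which the original rate holds.

## 2 Related Work

**Primal-dual guidance.** The algorithm and the two claims studied here are due to TMWL, who draw on dual mirror descent for online allocation (Balseiro et al., 2020). We know of no other proof of either claim. From their regret proof we keep one idea, which is to bound the multiplier by its worst-case growth. Later work analyses different samplers. Tan et al. (2026) solve a local dual problem at each state and bound the total-variation error. Chen et al. (2026) bound the terminal slack of a guided flow using additive dual updates.

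**Tilting and drift.** Both of our tools are classical. The first is the Gibbs variational principle (see Donsker and Varadhan, 1975). The second is Hajek's (1982) exponential-moment method for processes that drift downwards above a threshold. Yu et al. (2017) use drift bounds of this kind to control constraint violation in online convex optimisation. We derive the special cases that we need.

## 3 Notation & Preliminaries

Sequences have length $L$ over the vocabulary $\{1,\dots,V\}$. Decoding passes from the fully masked state $x_T$ to the fully unmasked state $x_0$. At step $t$ the model supplies the weights
$$p^t_{\ell j}=p_\theta(x_t^\ell=j\mid x_{t+1}),\qquad j=1,\dots,V.$$
Each row $p_\ell^t$ is non-negative and non-zero. We do not require it to sum to one.

**Assumption 1** (Absorbing state). *If position $\ell$ is unmasked in $x_{t+1}$, then $p^t_\ell$ is supported on the token $x^\ell_{t+1}$.*

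This is a standing assumption of TMWL (their Assumption 2).

Token $j$ scores $b_{\ell j}\ge0$ at position $\ell$, and the target for the total score is $R\ge 0$. We write
$$b_{\max}=\max_{\ell,j}b_{\ell j},\qquad c_{\ell j}=b_{\ell j}-\frac RL,\qquad \beta=\max_{\ell,j}|c_{\ell j}|,\qquad \gamma=b_{\max}-\frac RL .$$
We also set $y_+=\max(y,0)$ and $\log_+y=(\log y)_+$. Since $e^y\ge ey$, we have
$$2y_+\le e^y\qquad\text{for all real }y.\tag{1}$$

## 4 Method: Comparing Rewards at the Same Logits

**Constraints.** The violation of a generated sequence is $D=R-\sum_\ell b_{\ell,x_0^\ell}$. TMWL study $\mathbb E D$. Our upper bounds apply to the larger quantity $\mathbb E D_+$.

**Objective.** An *allocation* $q=(q_\ell^t)$ assigns a distribution over tokens to each step and position. As in TMWL (Equation (11) and Appendix A.4), its reward is
$$\mathrm{Reward}(q)=\sum_{t=0}^{T-1}\sum_{\ell=1}^L F_\ell^t(q_\ell^t),\qquad F_\ell^t(v)=\sum_j v_j\log p^t_{\ell j}+H(v),$$
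where $H$ is the entropy and $0\log 0=0$. The regret is the expected reward of the best allocation meeting the constraint, minus that of the algorithm. Both expectations are conditional on the randomness of the logits.

### 4.1 Primal-Dual Inference

**Algorithm 1** (TMWL). Fix $\eta,\lambda_T>0$ and set $g_T=0$. For $t=T-1,\dots,0$:

1. Set $a_{\ell j}^t=p^t_{\ell j}e^{\lambda_{t+1}c_{\ell j}}/Z_\ell^t$, where $Z_\ell^t$ normalises the row.
2. For each $\ell$ in the set $U_t$ of positions being unmasked, draw $x_t^\ell\sim a_\ell^t$ independently.
3. Set $g_t=g_{t+1}+\sum_{\ell\in U_t}c_{\ell,x_t^\ell}$ and $\lambda_t=\lambda_Te^{-\eta g_t}$.

Using $c$ in place of $b$ in line 1 does not change $a$. The sets $U_t$ partition the positions, so $D=-g_0$.

Statements 1 and 2 of TMWL make the following claims.

- **(V)** If the constraint is feasible, then for every $\eta>0$ the expected violation is $\mathcal O\big(\frac1\eta\log\frac{\eta+1}{\gamma}\big)$.
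- **(R)** If the logits have Gaussian increments with bounded drift and covariance, then with probability at least $1-\delta$ the regret is at most $\frac{\lambda_T}{\eta}e^{\eta LT\beta}+C_\delta$. Here $C_\delta\ge0$ is an explicit noise term.

### 4.2 Theoretical Analysis

Our violation bound makes explicit two hypotheses that TMWL use in their proof of (V).

**Assumption 2** (Schedule). *The sets $U_t$ are chosen before decoding, possibly at random.*

**Assumption 3** (Reachable top score). *We have $\gamma>0$. Moreover, for some constant $K\ge0$, every masked position always has a token $j$ with $b_{\ell j}=b_{\max}$ and $p^t_{\ell j}\ge e^{-K}\sum_i p^t_{\ell i}$.*

Their Appendix A.5 uses the schedule of Sahoo et al. (2024), under which each position picks its unmasking step independently. It also takes a token of score $b_{\max}$ at an arbitrary position, and confines the log probabilities to an interval $(\Pi_{\min},\Pi_{\max})$. In that setting, $K=\Pi_{\max}-\Pi_{\min}+\log V$ suffices.

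**Statement 1** (Constraint violation). *Suppose Assumptions 2 and 3 hold, and let $m\ge\max_t|U_t|$ be determined by the schedule. Then for every $\eta>0$,*
$$\mathbb E\Big(D-\frac{mR}{L}\Big)_+\le\Gamma:=\frac1\eta\Big(1+\log_+\frac{\eta+(K+1)/\gamma}{\lambda_T}\Big).$$
*In particular, $\mathbb ED_+\le\Gamma+\frac RL\,\mathbb E m$.*

*Proof.* See Appendix A.2. ∎

The argument of the logarithm is at most $C(\eta+1)/\gamma$, where $C=\max(b_{\max},K+1)/\lambda_T$. Thus $\Gamma$ is the rate in (V), with the usual convention that the logarithm inside $\mathcal O$ is at least one. The constant $C$ does not involve $L$, $T$ or $R$. The extra term $mR/L$ is the share of the target that falls due in a single step.

The regret bound needs neither of these two assumptions.

**Statement 2** (Regret). *Under Assumption 1, on every run of Algorithm 1 and for every allocation $q$, feasible or not,*
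$$\mathrm{Reward}(q)-\mathrm{Reward}(a)\le\frac{\lambda_T}{\eta}\,e^{\eta LT\beta}.\tag{2}$$

*Proof.* See Appendix A.1. ∎

Taking $q$ optimal and averaging gives (R) with probability one and with $C_\delta$ replaced by zero. The logits and the unmasking order may depend on the past in any way.

The bound also covers a benchmark that follows its own trajectory and therefore sees different logits. For normalised rows, $F^t_\ell(v)=-D_{KL}(v\,\|\,p^t_\ell)$, so every benchmark has reward at most zero. Equation (2) with $q=p$ compares the algorithm with exactly this value.

### 4.3 Extensions: Other Regimes

**Recovering the original violation rate.** Statement 1 gives the rate in (V), with no extra term, in three regimes.

1. *Small batches.* If $\eta R\,\mathbb Em\le L$, then $\mathbb ED_+\le\Gamma+1/\eta\le2\Gamma$.
2. *Counting constraints.* Suppose that $R$ and all scores are integers, and that $mR/L\le\frac12$ always. Then $D$ is an integer, so $D_+\le2(D-\frac12)_+\le 2(D-mR/L)_+$. Hence $\mathbb ED_+\le2\Gamma$ for every $\eta$.
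3. *A slightly higher target.* Suppose that $m<L$ is deterministic and $R/(L-m)<b_{\max}$. Run the algorithm with target $R'=RL/(L-m)$. Since $R'-mR'/L=R$, the violation of the original target satisfies $\mathbb ED_+\le\Gamma$ for every $\eta$, now with $\gamma=b_{\max}-R/(L-m)$.

**Other conventions for the regret.** The proof in TMWL's Appendix A.4 treats all $L$ rows as random at every step, including those of unmasked positions. It uses the constraint in the centred form
$$\sum_{t,\ell}\langle q_\ell^t,c_\ell\rangle\ge0.\tag{3}$$
Their Equation (15) also writes the multiplier update with probabilities in place of sampled tokens. Neither convention affects the result.

**Statement 3.** *Equation (2) holds without Assumption 1 in each of the following cases:*

*(i) $q$ satisfies (3);*

*(ii) $q$ is arbitrary, and the update is $\lambda_t=\lambda_{t+1}\exp\{-\eta\sum_\ell\langle a_\ell^t,c_\ell\rangle\}$.*

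*Proof.* See Appendix A.3. ∎

## 5 Counterexamples

Both examples use two tokens, with $p^t_\ell$ proportional to $(3e^{\lambda_T},1)$ at every masked position. These logits are constant, so they have no noise or drift. Call a position *binary* if its tokens score $0$ and $1$, in that order. When the multiplier is at most $\lambda_T$, a binary position scores $1$ with probability at most $\frac14$.

**The batch term is necessary.** Fix any $L$, $T$ and $\lambda_T$, and any schedule satisfying Assumption 2. Let $n\in[1,L]$ be the expected size of the first non-empty batch. Make every position binary and set $R=L-n/2$. The constraint is strictly feasible, and Assumption 3 holds.

The first non-empty batch is drawn with multiplier $\lambda_T$, whatever the value of $\eta$. The expected total score is therefore at most $L-3n/4$, which gives
$$\mathbb ED\ge n/4\ge 1/4\qquad\text{for every }\eta>0.$$
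The expression in (V) tends to zero as $\eta\to\infty$. So **(V) is false**, even if its hidden constant may depend on everything except $\eta$. With equal batches of size $m$ we get $\mathbb ED\ge mR/(4L)$, which matches the extra term in Statement 1 up to a factor of four.

The original proof misses this term when it finds the time at which the multiplier reaches a threshold by solving an exact equation. In discrete time, one batch can carry the multiplier far past that threshold.

**Feasibility cannot replace Assumption 3.** Let $6$ divide $L$, and unmask one position per step from left to right. Both tokens score $1$ in the first third of the sequence and $0$ in the last third. The middle third is binary. The target $R=2L/3$ is feasible, and $\gamma=\frac13$.

After the first third, $g=L/9$. Each step lowers $g$ by at most $\frac23$, so the next $L/6$ tokens are drawn with multiplier at most $\lambda_T$. Since $D$ counts the zeros in the middle third, $\mathbb ED\ge L/8$ for every $\eta$.

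## 6 Discussion

The regret guarantee for primal-dual guided decoding is deterministic. An exponential tilt loses at most $2\beta\lambda$ in reward, and the multiplier cannot grow faster than the revealed tokens allow. The violation guarantee does require an argument about feedback, and feedback acts only between unmasking steps.

**Limitations.** The bound (2), like the original, is exponential in $\eta$ and is not a sublinear-regret guarantee. It holds even against the unconstrained optimum, which shows how loose it can be. Statement 1 does not cover unmasking orders chosen from the model's confidence. We treat a single constraint with accumulated slack, as do the two original claims.

## A Proofs

### A.1 Regret Analysis

*Proof of Statement 2.* Fix a step and a position, and drop their indices. A distribution $q$ with mass outside the support of $p$ has $F(q)=-\infty$. On that support, $\log p_j=\log a_j-\lambda c_j+\log Z$. Hence every other $q$ satisfies
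$$F(q)-F(a)=\lambda\langle a-q,c\rangle-D_{KL}(q\,\|\,a)\le\lambda\langle a-q,c\rangle\le2\beta\lambda.\tag{4}$$
At an unmasked position the support is a single token, so $F(q)-F(a)\le0$.

Suppose that $k$ positions are masked in $x_{t+1}$. Then $g_{t+1}$ is a sum of $L-k$ terms, each at least $-\beta$, so $\lambda_{t+1}\le\lambda_Te^{\eta\beta(L-k)}$. By (1) with $y=\eta\beta kT$, step $t$ contributes at most
$$2\beta k\cdot\lambda_Te^{\eta\beta(L-k)}\le\frac{e^{\eta\beta kT}}{\eta T}\cdot\lambda_Te^{\eta\beta(L-k)T}=\frac1T\cdot\frac{\lambda_T}{\eta}e^{\eta LT\beta}.$$
Summing over the $T$ steps gives (2). ∎

### A.2 Constraint Violation

*Proof of Statement 1.* Condition on the schedule, and set
$$s=\eta+\frac{K+1}{\gamma},\qquad h=\frac1\eta\log_+\frac{s}{\lambda_T},\qquad Y_t=\exp\Big\{s\Big(-g_t-h-\frac{mR}L\Big)\Big\}.$$
We show by induction that $\mathbb EY_t\le2$. Initially $Y_T\le1$, and a step with $U_t$ empty leaves $Y$ unchanged. For any other step, condition on the past and the current logits. There are two cases.

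If $-g_{t+1}\le h$, then $Y_t\le1$, because at most $m$ tokens are drawn and each lowers $g$ by at most $R/L$.

If $-g_{t+1}>h$, then $\lambda:=\lambda_{t+1}\ge s$. Each $\ell\in U_t$ multiplies $Y$ by an independent factor. By Assumption 3 and $c_{\ell j}\le\gamma$, the mean of this factor is
$$\sum_ja^t_{\ell j}e^{-sc_{\ell j}}=\frac{\sum_jp^t_{\ell j}e^{(\lambda-s)c_{\ell j}}}{\sum_jp^t_{\ell j}e^{\lambda c_{\ell j}}}\le\frac{e^{(\lambda-s)\gamma}}{e^{-K}e^{\lambda\gamma}}=e^{K-s\gamma}\le\frac12 .$$

Together, the two cases give $\mathbb EY_t\le1+\frac12\mathbb EY_{t+1}\le2$.

Finally, $D=-g_0$, so (1) yields $2s\,\mathbb E(D-h-mR/L)_+\le\mathbb EY_0\le2$. Therefore
$$\mathbb E(D-mR/L)_+\le h+1/s\le h+1/\eta=\Gamma .$$
Averaging over the schedule completes the proof. ∎

### A.3 Other Conventions for the Regret

*Proof of Statement 3.* The inequality in (4) does not use Assumption 1. Write $z=\eta L\beta$.

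(i) Let $\Lambda=\max_{1\le t\le T}\lambda_t$. By (4), each row contributes at most $\lambda_{t+1}(\beta-\langle q_\ell^t,c_\ell\rangle)$. The bracket is non-negative, so we may replace $\lambda_{t+1}$ by $\Lambda$. By (3), the total is then at most $\Lambda LT\beta=\Lambda Tz/\eta$.

If $T=1$, then $\Lambda=\lambda_T$ and $z\le e^z$. If $T\ge2$, then $\Lambda\le\lambda_Te^z$ because $g_t\ge-L\beta$, and $Tz\le2(T-1)z\le e^{(T-1)z}$. Both cases give (2).

(ii) Let $u_t=z+\eta\sum_\ell\langle a^t_\ell,c_\ell\rangle\in[0,2z]$. By (4), step $t$ contributes at most $\lambda_{t+1}u_t/\eta$. The potential $\Phi_t=\lambda_te^{tz}$ satisfies
$$\Phi_{t+1}-\Phi_t=\lambda_{t+1}e^{(t+1)z}(1-e^{-u_t})\ge2\lambda_{t+1}\sinh(u_t/2)\ge\lambda_{t+1}u_t,$$
where we used $(t+1)z\ge u_t/2$. The sum over $t$ telescopes, so the total is at most $\Phi_T/\eta$, which is (2). ∎
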